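# CONNECTED SUPPORTS AND THE NUMBER OF AUXILIARY VARIABLES NEEDED FOR ERGODIC GIBBS SAMPLING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the distributions on $\mathbb R^n$, singular ones included, which are marginals of a distribution with an ergodic Gibbs sampler. Coordinates are updated one at a time, and ergodicity means convergence in total variation from almost every starting point. The criterion is a connectedness condition which Kopciuszewski introduced for another purpose. Under this condition two auxiliary real variables always suffice for the systematic scan, and one suffices for the random scan. Neither number can be lowered in general. For countable mixtures of densities on real-analytic submanifolds, the condition already makes the original sampler ergodic.

## 1. Introduction

A familiar remedy for a badly behaved Gibbs sampler is to enlarge the model. One adds auxiliary variables, samples the enlarged vector and discards the added coordinates (Tanner and Wong [15]). We ask for which distributions this remedy can produce an ergodic sampler, and how many variables it may take.

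Conditions on the support go back to Besag [2] and to Hobert, Robert and Goutis [9]. Berti, Pratelli and Rigo [1] proved that the two-component sampler obeys the strong law of large numbers exactly when the completed $\sigma$-fields of the components have trivial intersection. They showed that this also characterizes ergodicity if the target has a density with respect to a product measure. Singular targets occur in practice [7], and for them the two properties can differ.

Kopciuszewski [11] allowed an arbitrary dominating measure. He required that, after any null set is removed, almost every two points can still be joined by steps parallel to the axes. We call this *essential connectedness*. Theorem 1 of [11] asserts that it is necessary and sufficient for the conditionals to determine the joint distribution. It is sufficient, but it is not necessary (Example 1 below).

We show that essential connectedness is instead the exact answer to our question. It holds if and only if auxiliary variables can make the Gibbs sampler ergodic. Two variables then suffice for the systematic scan and one for the random scan (Theorem 1). This is an existence result: the added variables code whole paths, and no practical algorithm is claimed.

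Both numbers are sharp (Theorem 2 and Corollary 1). We construct an essentially connected distribution in the plane for which *no* Markov chain made of invariant one-coordinate updates converges. This excludes Metropolis steps and overrelaxation as well as Gibbs steps. One auxiliary variable gives a uniformly ergodic random scan, but no choice of one variable gives an ergodic systematic scan. In contrast, a spectral gap always passes from one scan to another [4] and to collapsed samplers [13].

For countable mixtures of densities on real-analytic submanifolds, essential connectedness is equivalent to ergodicity of the original sampler (Theorem 3). This criterion needs no dominating product measure. It fails for $C^\infty$ submanifolds (Example 3).

Several tools are borrowed. Lemma 2 is a convergence criterion of a standard kind; compare [6, 14]. Lemma 3 is an instance of Kellerer's duality [10], and flows on measurable spaces were studied by Lovász [12]. Storing a path of a flow in the state is the idea behind the lifted chains of Chen, Lovász and Pak [3]. The random field in Theorem 2 is the broadcast process [5]. The rank argument in Theorem 3 is related to the control-theoretic approach to irreducibility [14, Chapter 7].

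## 2. Gibbs sampling with auxiliary variables

Let $Q$ be a Borel probability measure on a Euclidean space, and let $p_i$ be the map which forgets the $i$-th coordinate. The *update* $G_i$ redraws this coordinate from its regular conditional distribution given the others. On $L^2(Q)$ it is the orthogonal projection onto the functions of $p_i$.

A *systematic scan* is the product of all the updates in some order, and one such round is a *sweep*. The *random scan* is the average of the updates. A scan $G$ is *ergodic* if
$$\|G^t(z,\cdot)-Q\|\to0\quad\text{for $Q$-almost all }z,$$
where the norm is total variation. This does not depend on the versions of the conditionals. It implies that, for the stationary chain, the law of $(Z_0,Z_t)$ tends to $Q\otimes Q$ in total variation.

A probability measure $fQ$ has the conditionals of $Q$ exactly when $f$ is fixed by every update. We therefore call $Q$ *determined* if only constants are fixed by all the $G_i$.

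From now on $P$ is a Borel probability measure on $\mathbb R^n$, $n\ge2$. An *extension of $P$ with $m$ auxiliary variables* is a probability measure on $\mathbb R^{n+m}$ whose first $n$ coordinates have law $P$. Every standard Borel space is isomorphic to a Borel subset of $\mathbb R$. We may thus let a coordinate take values in any such space.

## 3. Three theorems about the number of auxiliary variables

A *path* is a sequence of points in which consecutive terms differ in at most one coordinate. For a Borel set $S$, let $R_S$ be the set of pairs joined by a finite path lying in $S$. This set is analytic, hence universally measurable.

**DEFINITION 1.** $P$ is *essentially connected* if $(P\otimes P)(R_S)=1$ for every Borel set $S$ with $P(S)=1$.

This is the condition of [11, Theorem 1], because the dominating measure used there is equivalent to $P$ on the set where the density is positive. The first lemma is the valid half of that theorem.

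**LEMMA 1.** *An essentially connected distribution is determined.*

*Proof.* Let $f$ be fixed by all the updates. There is a set $S$ of full measure on which $f$ is a function of $p_i$ for every $i$. Then $f$ is constant along paths in $S$, so $f(x)=f(y)$ for almost all pairs. ∎

**LEMMA 2.** *Let $Q$ be determined and let $G$ be one of its scans. If for some $T$ the measure $Q(dz)G^T(z,dz')$ is not singular with respect to $Q\otimes Q$, then $G$ is ergodic.*

*Proof.* Powers of a finite product of orthogonal projections converge strongly to the projection onto the intersection of their ranges [8]. The same holds for their average, by the spectral theorem. Hence $G^tf$ and $(G^*)^tf$ tend to $\int f\,dQ$ in $L^1(Q)$ for every integrable $f$.

Let $H_t(z,\cdot)$ be the singular part of $G^t(z,\cdot)$ with respect to $Q$, and let $s_t(z)$ be its mass. Since $G$ preserves absolute continuity,
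$$s_{t+t'}(z)\le\int H_t(z,dy)\,s_{t'}(y).$$
Thus $s_t$ decreases to a limit $s$ with $s\le Gs$. By invariance $s=Gs$ almost everywhere, so $s$ is almost everywhere a constant $c$.

For almost all $z$, no $G^t(z,\cdot)$ charges $\{s\ne c\}$. The inequality therefore gives $c\le c\,s_t(z)$, and then $c\le c^2$. The hypothesis gives $c<1$, so $c=0$. Applying $(G^*)^{t'}$ to the density of the absolutely continuous part of $G^t(z,\cdot)$, we obtain
$$\limsup_{t'\to\infty}\|G^{t+t'}(z,\cdot)-Q\|\le s_t(z).$$
The right side tends to $0$ for almost all $z$. ∎

Let $i(t)\in\{1,\dots,n\}$ be congruent to $t$ modulo $n$. Let $\Omega_k$ be the closed set of paths $\gamma=(z_0,\dots,z_k)$ with $p_{i(t)}z_{t-1}=p_{i(t)}z_t$ for $1\le t\le k$. Every finite path can be put in this form by repeating points.

**DEFINITION 2.** A *flow* is a nonzero measure $\Gamma$ on some $\Omega_k$, $k\ge1$, whose image under each $z_t$ is at most $P$, and whose image $\Gamma_{0k}$ under $(z_0,z_k)$ is at most $P\otimes P$.

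**LEMMA 3.** *An essentially connected distribution has a flow.*

*Proof.* Put $e_j=z_j$ and $\mu_j=P$ for $j\le k$. Put $e_{k+1}=(z_0,z_k)$ and $\mu_{k+1}=P\otimes P$. For a compact set $K\subset\Omega_k$ and $g\in C(K)$, let
$$q(g)=\inf\Big\{\sum_j\int f_j\,d\mu_j:\ f_j\ge0\text{ bounded and continuous},\ \sum_jf_j\circ e_j\ge g\text{ on }K\Big\}.$$
This functional is sublinear and vanishes on nonpositive functions. If $q(1)>0$, the Hahn–Banach theorem gives a linear functional below $q$ with value $q(1)$ at $1$. It is positive, and the measure representing it is a flow.

Suppose that there is no flow. Then $q(1)=0$ for all $k$ and $K$. Choose functions $f_j^{(l)}$ admissible for $g=1$, with total integral at most $2^{-l}$. The sets $N_j=\{\sum_lf_j^{(l)}=\infty\}$ are $\mu_j$-null, and every $\gamma\in K$ has $e_j(\gamma)\in N_j$ for some $j$.

Countably many compact sets cover all the $\Omega_k$. Hence there are null sets $N\subset\mathbb R^n$ and $N'\subset\mathbb R^n\times\mathbb R^n$ such that every finite path meets $N$ or has its pair of ends in $N'$. Then $R_{\mathbb R^n\setminus N}\subset N'$, a contradiction. ∎

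**THEOREM 1.** *For every Borel probability measure $P$ on $\mathbb R^n$ the following are equivalent.*

(a) *$P$ is essentially connected.*

(b) *$P$ has an extension with two auxiliary variables whose systematic scans are all ergodic.*

(c) *$P$ has an extension with one auxiliary variable whose random scan is ergodic.*

(d) *Some extension of $P$ has an ergodic scan.*

*Proof.* Each of (b) and (c) implies (d). Assume (d), let $P(S)=1$, and run the stationary chain. After every single update the first $n$ coordinates have law $P$, so almost surely they trace a path in $S$. The law of its pair of ends tends to $P\otimes P$ in total variation. This gives (a).

Now assume (a). Take a flow $\Gamma$ on $\Omega_k$ and put $\varepsilon=1/(k+1)$. The auxiliary variables will take values in $\Omega_k\cup\{*\}$, where $*$ is an extra point. Define a measure on $\mathbb R^n\times\Omega_k$ by
$$L=\frac\varepsilon2\sum_{t=0}^k\int\delta_{(z_t,\gamma)}\,\Gamma(d\gamma).$$
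Its first marginal is at most $P/2$. Subtracting this marginal from $P$ leaves a measure $P'\ge P/2$. Let $(x,u)$ have the law
$$Q_1=L+P'\otimes\delta_* .$$
Toss an independent fair coin and accordingly put $v=u$ or $v=*$. Let $Q_2$ be the law of $(x,u,v)$. Both $Q_1$ and $Q_2$ are extensions of $P$.

They are determined. Indeed, let $f$ be fixed by all the updates of $Q_2$. Then $f$ is a function of $(x,u)$, and on $\{v=*\}$ it is a function $g(x)$. The law of $(x,u)$ on $\{v=*\}$ is at least $Q_1/2$, so $f=g(x)$ almost everywhere. On $\{u=v=*\}$ the law of $x$ is $P'$, which is equivalent to $P$. Hence $g$ is $P$-almost everywhere a function of $p_i$ for each $i$, and it is constant by Lemma 1. For $Q_1$, omit $v$ from this argument.

We choose versions of the conditionals of $Q_2$ with the following properties.

1. If $u$ is a path through $x$, an update of $x_i$ moves to each point $y$ of $u$ with $p_iy=p_ix$ with probability at least $\varepsilon$. This includes $y=x$.
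2. If $u\ne*$, an update of $v$ gives each of the values $u$ and $*$ with probability $1/2\ge\varepsilon$.
3. If $v\ne*$, an update of $u$ changes nothing.
4. If $v=*$, an update of $u$ draws from a kernel $\kappa(x,\cdot)$ carried by $*$ and the paths through $x$.

Let $P^\circ$ be the law of $x$ on $\{v=*\}$, so that $P/2\le P^\circ\le P$. Let $\kappa'$ be the restriction of $\kappa$ to $\Omega_k$. Then
$$P^\circ(dx)\,\kappa'(x,d\gamma)=\tfrac12L(dx,d\gamma).\tag{1}$$

Fix a systematic scan $G$. In its sequence of updates, mark successively:

- the first update of $u$, and the next update of $v$;
- the next updates of $x_{i(1)},\dots,x_{i(k)}$, in this order;
- the next update of $v$, and the next update of $u$.

Let the last mark lie in sweep $T$. Updates of $u$ and $v$ alternate. So within these $T$ sweeps, every unmarked update of $u$ lies between the two marked updates of $v$.

Start at $(x,\gamma',*)$, where $\gamma'$ is a path through $x$, and consider the following runs. The first marked update selects a path $\gamma$ with $z_0=x$, and the second copies it into $v$. The next $k$ marked updates move along $\gamma$ to $z_k$. The last two reset $v$ to $*$ and select a path $\gamma''$. All unmarked updates leave the state unchanged.

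By properties 1–3, every update other than the two marked updates of $u$ has the prescribed outcome with probability at least $\varepsilon$. By (1), the restriction of $P^\circ(dx)\kappa'(x,d\gamma)$ to $\{z_0=x\}$ is at least $\frac\varepsilon4\Gamma(d\gamma)\delta_{z_0}(dx)$. It follows that $Q_2(dz)G^T(z,dz')$ is at least a positive multiple of
$$\Theta=\Gamma_{0k}(dx,dy)\,\kappa'(x,d\gamma')\,\kappa'(y,d\gamma''),$$
where $z=(x,\gamma',*)$ and $z'=(y,\gamma'',*)$.

By (1), both $\kappa'(z_0,\Omega_k)$ and $\kappa'(z_k,\Omega_k)$ are positive $\Gamma$-almost everywhere, so $\Theta\ne0$. Since $\Gamma_{0k}\le4P^\circ\otimes P^\circ$, we also have $\Theta\le4Q_2\otimes Q_2$. Lemma 2 now gives (b).

For (c), write $Q_1=P(dx)\kappa_1(x,du)$ and let $G$ be the random scan of $Q_1$. With positive probability its first $k+2$ updates are those of $u,x_{i(1)},\dots,x_{i(k)},u$. The same calculation gives, for some $c>0$,
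$$Q_1(dx,du)\,G^{k+2}\big((x,u),d(y,u')\big)\ \ge\ c\,\Gamma_{0k}(dx,dy)\,\kappa_1(x,du)\,\kappa_1(y,du').\tag{2}$$
The right side is nonzero and at most $c\,Q_1\otimes Q_1$. Lemma 2 applies again. ∎

We next show that the numbers in Theorem 1 cannot be lowered. The example uses an infinitely branching tree whose vertices carry vectors of signs, with neighbours carrying noisy copies of each other. A sampler which remembers the branch it intends to take can arrange for that branch to cancel its starting signs. We force a Markov chain to forget this intention, and Bessel's inequality shows that almost no branch is then of any use.

Let $J=\{0,1\}^{\mathbb N}$, with the fair-coin measure $\eta$, and let $J_b=\{0,1\}^b$. Let $F$ be the group generated by the *letters* $j\in J$ with the relations $j^2=e$. Its elements are the reduced words, those with no two adjacent letters equal, and $|g|$ denotes length. Define $F_b$ from $J_b$ in the same way. Truncation of letters to $b$ digits gives a homomorphism $g\mapsto g|b$ from $F$ to $F_b$. A fixed reduced word remains reduced after truncation for all large $b$.

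For an integer $N_b\ge b$ chosen below, let $X_b=\{-1,1\}^{N_b}$. Let $\langle\cdot,\cdot\rangle_b$ be the usual inner product divided by $N_b$. Define a random function $w_b:F_b\to X_b$ as follows. The value $w_b(e)$ is uniform, and across each edge $\{g,gj\}$ of the Cayley tree every sign flips with probability $1/4$, all independently. For $g\ne e$ put
$$\Delta_g=w_b(g)-2^{-|g|}w_b(e).$$

Given $w_b(e)$, the entries of $\Delta_g$ are independent, centred and bounded by $2$. Moreover, $\Delta_g$ and $\Delta_{g'}$ are conditionally independent if $g$ and $g'$ have different first letters. By the weak law of large numbers we can choose $N_b$ so that, with probability at least $1-2^{-b}$,
$$|\langle\Delta_g,\Delta_{g'}\rangle_b|\le2^{-b},\qquad|\langle w_b(e),\Delta_g\rangle_b|\le2^{-b}\tag{3}$$
for all nonempty $g,g'\in F_b$ of length at most $b$ with different first letters.

Take the $w_b$ independent. Let $W$ be the space of sequences $w=(w_b)$, and let $m$ be their law. The set $W_0$ on which (3) holds for all large $b$ has full measure. The group $F$ acts on $W$, preserving $m$, by
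$$(w^g)_b(h)=w_b\big((g|b)h\big).$$
Let $X=\prod_bX_b$, with the uniform measure $\mu$, and put $\xi(w)=(w_b(e))_b\in X$. For $a,a'\in X$ write
$$a\approx a'\quad\text{if}\quad\liminf_b\,\langle a_b,a'_b\rangle_b>0 .$$
This relation is $\mu\otimes\mu$-null, since under $\mu\otimes\mu$ the inner products tend to $0$ in probability.

**DEFINITION 3.** A letter $j\in J$ is *good* for $(a,w)\in X\times W$ if, for all large $b$, we have $|\langle a_b,\Delta_g\rangle_b|\le1/b$ for every $g\in F_b$ of length at most $b$ which begins with $j|b$.

**LEMMA 4.** *Let $w\in W_0$ and $a\in X$.*

(i) *The points $w^j$, $j\in J$, are distinct.*

(ii) *For $\eta$-almost every $j$, the letter $j$ is good for $(a,w)$. If $a=\xi(w)$, every letter is good.*

(iii) *If $a\approx\xi(w)$ and the first letter of $g\in F$ is good for $(a,w)$, then $a\approx\xi(w^g)$.*

*Proof.* If $w^j=w^{j'}$, then $\Delta_{j|b}=\Delta_{j'|b}$ for all $b$. These vectors have squared norm at least $1/4$, so (3) forces $j=j'$. This proves (i).

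Let (3) hold at level $b$. Take nonempty words $g_1,\dots,g_M\in F_b$ of length at most $b$ with distinct first letters, so that $M\le2^b$. The Gram matrix of the $\Delta_{g_l}$ has diagonal entries at most $4$, and its other entries have modulus at most $2^{-b}$. Its norm is at most $5$, and hence
$$\sum_l\langle a_b,\Delta_{g_l}\rangle_b^2\le5.$$
Thus at most $5b^2$ of the $2^b$ letters of $J_b$ begin a word violating the bound of Definition 3. The Borel–Cantelli lemma gives the first part of (ii). The second part follows directly from (3).

Finally, for large $b$,
$$\langle a_b,\xi(w^g)_b\rangle_b=2^{-|g|}\langle a_b,\xi(w)_b\rangle_b+\langle a_b,\Delta_{g|b}\rangle_b .$$
The last term tends to $0$, which proves (iii). ∎

Call a nonrandom time $s$ a *cut time* of a random sequence $(Y_t)$ if, for every $t>s$, the variables $Y_0$ and $Y_t$ are conditionally independent given $Y_s$. For a Markov chain every time is a cut time.

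**THEOREM 2.** *For every $r\ge1$ there are an essentially connected distribution $P$ on $\mathbb R^2$ and a Borel set $D$ with $(P\otimes P)(D)=0$ having the following property. Let $Y_0,Y_1,\dots$ be a random path such that every $Y_t$ has a law absolutely continuous with respect to $P$, and any $r$ consecutive times include a cut time. Then $(Y_0,Y_t)\in D$ almost surely for every $t$.*

*Moreover, $P$ has a flow for which $\Gamma_{0k}$ is a multiple of $P\otimes P$.*

*Proof.* Consider the vertex set $V=(W\times\{0,\dots,r-1\})\sqcup X$. We say that $(w,l)$ *lies over* $w$, and we use $(w,r)$ as another name for $\xi(w)\in X$. There are $r+2$ kinds of edges:

- *tree edges*, joining $(w,0)$ to $(w^j,0)$;
- for each $l=1,\dots,r$, the $l$-th *corridor edges*, joining $(w,l-1)$ to $(w,l)$;
- *loops* at the vertices $\xi(w)\in X$.

Choose a kind uniformly, choose $(w,j)$ with law $m\otimes\eta$, and orient the resulting edge by a fair coin. Let $P$ be the law of this ordered pair of vertices, with $V$ embedded in $\mathbb R$.

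Extend $\xi$ to $V$ by $\xi(w,l)=\xi(w)$ and $\xi(a)=a$. Under $P$, the value of $\xi$ at the first coordinate has law $\mu$. Hence
$$D=\{(y,y'):\xi(y_1)\approx\xi(y'_1)\}$$
is $P\otimes P$-null.

*Step 1: connectedness.* A walk $q_0,q_1,q_2,\dots$ in the graph gives the path $(q_0,q_1),(q_2,q_1),(q_2,q_3),\dots$ in the plane. Take independent points $y,y'$ of law $P$, and put $a=\xi(y_1)$ and $a'=\xi(y_1')$. Following corridors, join $y$ to the loop $(a,a)$ and $y'$ to the loop $(a',a')$.

Form $a''\in X$ by copying each sign from $a$ or from $a'$ according to independent fair coins. Both $(a,a'')$ and $(a'',a')$ have the law of $(\xi(w),\xi(w^j))$ under $m\otimes\eta$. Draw $(w,j)$ from its conditional law given that $(\xi(w),\xi(w^j))=(a,a'')$. Its unconditional law is then $m\otimes\eta$. Walk from $a$ to $a''$ through the corridor of $w$, the tree edge to $w^j$, and the corridor of $w^j$. Continue from $a''$ to $a'$ in the same way.

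We obtain a random path of bounded length from $y$ to $y'$, and the laws of its points are bounded by a multiple of $P$. It lies almost surely in any given set of full measure, so $P$ is essentially connected. After repeating points and multiplying its law by a small constant, we have the required flow.

*Step 2: the choice of a branch.* Let $(Y_t)$ be as in the statement, and let $A$ be the value of $\xi$ at the first coordinate of $Y_0$. Almost surely every $Y_t$ is an edge, and its endpoints outside $X$ lie over $W_0$. Consecutive edges share an endpoint.

Fix a cut time $s$ and a time $t>s$. Let $E$ be the event that $Y_s$ is a corridor edge belonging to some $w\in W_0$ and $Y_t$ is a tree edge with endpoint $(w,0)$. By Lemma 4(i), the other endpoint is $(w^j,0)$ for a unique letter $j$, which is a measurable function of $(Y_s,Y_t)$. We claim that
$$\text{almost surely on $E$, the letter $j$ is good for }(A,w).\tag{4}$$

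Let $C\subset W_0\times J$ be a Borel $m\otimes\eta$-null set. By Lemma 4(i), the points $((w,0),(w^j,0))$ with $(w,j)\in C$ form a $P$-null set. So do their transposes, since $P$ is symmetric. Almost surely $Y_t$ avoids both sets. Thus the law of $(w,j)$ on $E$ is absolutely continuous with respect to $m\otimes\eta$.

Given $w$, there are only $2r$ possibilities for $Y_s$, and each has a law absolutely continuous with respect to $P$ when $w$ has law $m$. Hence the law of $(Y_s,j)$ on $E$ is absolutely continuous with respect to $P\otimes\eta$. Therefore the measure
$$B\mapsto\Pr(E,\ j\in B\mid Y_s)$$
is almost surely absolutely continuous with respect to $\eta$. Since $s$ is a cut time, conditioning also on $A$ does not change this measure. Lemma 4(ii) proves (4).

*Step 3: persistence of correlation.* Fix an outcome for which the conclusion of (4) holds for all the countably many pairs $s,t$. We prove by induction on $t$ that $A\approx\xi(q)$ for both endpoints $q$ of $Y_t$. This will give $(Y_0,Y_t)\in D$.

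Suppose that $Y_t$ is not a tree edge. Then $\xi$ has the same value at both endpoints. For $t=0$ this value is $A$, and for $t>0$ one endpoint belongs to $Y_{t-1}$. The assertion follows in either case.

Suppose that $Y_t$ is a tree edge. Let $t_0\le t$ be the least time such that none of $Y_{t_0},\dots,Y_t$ has an endpoint in $X$.

If $t_0=0$, let the first coordinate of $Y_0$ lie over $w$. Then $A=\xi(w)$, and both endpoints of $Y_t$ lie over points $w^g$, $g\in F$. Parts (ii) and (iii) of Lemma 4 give the assertion.

If $t_0>0$, then $Y_{t_0-1}$ is the $r$-th corridor edge of some $w$. The number of a corridor edge decreases by at most one in a step. So $Y_{t_0-1},\dots,Y_{t_0+r-2}$ are all corridor edges of $w$, and $t>t_0+r-2$. One of these $r$ times is a cut time $s$, and $A\approx\xi(w)$ by the induction hypothesis.

Let $H$ consist of $w$ and all $w^g$ for which the first letter of $g$ is good for $(A,w)$. We check, one edge at a time, that all endpoints of $Y_{s+1},\dots,Y_t$ lie over $H$. These edges avoid $X$, and the first has an endpoint over $w$. A corridor edge among them has both endpoints over the same point. A tree edge at $(w,0)$ has a good letter by (4). Any other tree edge met at a point of $H$ leads from $w^g$ to $w^{gj}$, where $g$ has a good first letter, and $gj$ is either empty or has the same first letter as $g$.

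Thus both endpoints of $Y_t$ lie over $H$. Lemma 4(iii) completes the induction. ∎

**COROLLARY 1.** *For every $n\ge2$ there is an essentially connected distribution $P$ on $\mathbb R^n$ with the following properties.*

(i) *Consider any Markov chain, homogeneous or not, each step of which preserves $P$ and changes at most one coordinate. From $P$-almost every starting point, its law is singular with respect to $P$ at all times.*

(ii) *No extension of $P$ with one auxiliary variable has an ergodic systematic scan.*

(iii) *Some extension $Q$ with one auxiliary variable has a random scan satisfying $\|G^t(z,\cdot)-Q\|\le C\rho^t$ for almost all $z$, with constants $C<\infty$ and $\rho<1$.*

*Proof.* Take $r=2$ in Theorem 2 and append $n-2$ coordinates equal to zero. For (i), apply the theorem to the chain started from $P$ and use Fubini's theorem.

For (ii), run the stationary systematic scan, and let $Y_t$ be $(x_1,x_2)$ after $t$ updates of these two coordinates. Once in each sweep the auxiliary variable is redrawn given $x$, and at that moment the future depends on the past only through $x$. Hence any two consecutive times include a cut time. Theorem 2 shows that the law of $(Y_0,Y_{2t})$ cannot approach $P\otimes P$ in total variation.

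For (iii), use the flow of Theorem 2 in (2). We obtain $G^{k+2}(z,\cdot)\ge c'Q_1$ for almost all $z$, with $c'>0$. This is Doeblin's condition. ∎

In particular, integrating out one variable can turn a uniformly ergodic sampler into one which never converges. The corollary also shows that the irreducibility assumed in [4] is needed there when geometric ergodicity is transferred between scans.

The last theorem shows that auxiliary variables are unnecessary for a large class of singular targets. Submanifolds are embedded and may have any dimension from $0$ to $n$.

**THEOREM 3.** *Let $P=\sum_aP_a$ be a countable sum, where $P_a=f_a\sigma_a$ has a density with respect to the surface measure $\sigma_a$ of a real-analytic submanifold $M_a\subset\mathbb R^n$. If $P$ is essentially connected, then all its scans are ergodic. Otherwise none of them is.*

*Proof.* The second statement follows from Theorem 1. For the first, Lemmas 1 and 2 reduce us to finding an iterate which is not singular. The $n$-th power of the random scan dominates a multiple of each systematic scan. After relabelling, it therefore suffices to treat the order $1,\dots,n$.

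On a connected analytic manifold, each $p_i$ has constant rank outside a closed null set. By the rank theorem we may subdivide the $M_a$ and assume that every $p_i$ is a submersion of $M_a$ onto an analytic submanifold $B_{a,i}$ of $\mathbb R^{n-1}$.

Let $B$ and $B'$ be analytic submanifolds. At almost every point of $B$ which lies in $B'$, a neighbourhood of that point in $B$ is contained in $B'$. Indeed, $B'$ is locally the zero set of an analytic map, and on each connected piece of $B$ this map vanishes identically or on a null set.

We can therefore choose Borel sets $S_a\subset\{f_a>0\}$ of full $P_a$-measure with two properties. Every $z\in S_a$ is a density point of $\{f_a>0\}$ in $M_a$. Whenever $z\in S_a$, $z'\in S_{a'}$ and $p_iz=p_iz'$, the manifolds $B_{a,i}$ and $B_{a',i}$ coincide near $p_iz$. Put $S=\bigcup_aS_a$.

For $\tau=(a_0,\dots,a_k)$, let $\Lambda_\tau$ consist of the paths in $\Omega_k$ with all $z_t\in M_{a_t}$ such that, for each $t\ge1$, the manifolds $B_{a_{t-1},i(t)}$ and $B_{a_t,i(t)}$ coincide near $p_{i(t)}z_t$. This set is built by successive fibre products of submersions. So it is a smooth manifold, every $z_t:\Lambda_\tau\to M_{a_t}$ is a submersion, and deleting the last point is a submersion too. Let $\Lambda_\tau^+$ be the subset where all $f_{a_t}(z_t)$ are positive. Let $\Pi_k$ be the law of the path traced by the first $k$ updates of the stationary scan. We claim that
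$$\text{volume restricted to }\Lambda_\tau^+\text{ is absolutely continuous with respect to }\Pi_k.\tag{5}$$

This is clear for $k=0$. For the induction step put $a=a_k$ and $i=i(k)$. Let $\sigma_a^q$ be surface measure on the fibre $M_a\cap p_i^{-1}(q)$, and let $P^q$ and $P_a^q$ be the conditional laws given $p_i=q$. Since $P_a\le P$, uniqueness of disintegration gives $P^q\ge h(q)P_a^q$, where $h=d(p_iP_a)/d(p_iP)$ is positive $p_iP_a$-almost everywhere. Fubini's theorem in submersion coordinates then gives
$$f_a\sigma_a^q\ll P^q\quad\text{for almost all }q\in B_{a,i}.$$

Let $N$ be $\Pi_k$-null, and let $\tau'=(a_0,\dots,a_{k-1})$. By induction, for almost every path in $\Lambda_{\tau'}^+$ the section of $N$ is $P^q$-null, where $q=p_iz_{k-1}$. On the open set of paths which continue into $\Lambda_\tau$, the map $q$ is a submersion to $B_{a,i}$. So almost all these sections are also $f_a\sigma_a^q$-null, and Fubini's theorem proves (5).

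Now fix $a$ with $P_a\ne0$. By Sard's theorem, almost every pair in $M_a\times M_a$ is a regular value of all the countably many maps
$$(z_0,z_k):\Lambda_\tau\to M_a\times M_a,\qquad a_0=a_k=a.$$
By essential connectedness, some such pair in $S_a\times S_a$ is joined by a path in $S$. Repeating points, we may take this path $\gamma$ in some $\Lambda_\tau$, with $a_0=a_k=a$, all $z_t\in S_{a_t}$, and $k$ a positive multiple of $n$.

Since the $z_t$ are submersions, $\gamma$ is a density point of $\Lambda_\tau^+$. Choose a small neighbourhood $O$ of $\gamma$ on which $(z_0,z_k)$ is a submersion. The image under $(z_0,z_k)$ of volume on $O\cap\Lambda_\tau^+$ is a nonzero measure, absolutely continuous with respect to $P_a\otimes P_a$. By (5) it is also absolutely continuous with respect to $P(dx)G^{k/n}(x,dy)$. This last measure is therefore not singular with respect to $P\otimes P$. ∎

Theorems 1 and 3 also hold for samplers which update disjoint blocks of coordinates, with the paths of [11, Definition 2]. For Theorem 1, code each block by one real number. In the proof of Theorem 3, let $p_i$ forget the $i$-th block.

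## 4. Examples

The first example separates uniqueness from essential connectedness. The second applies Theorem 3, and the third shows that its analyticity assumption cannot be weakened to smoothness.

**EXAMPLE 1.** We use the classical irrational rotation. Let $U$ be uniform on $[0,1)$, let $B$ be an independent fair bit, and let $\alpha\in(0,1)$ be irrational. Let $P$ be the law of
$$(U,\ U+B\alpha\bmod1).$$
Its support consists of three parallel segments. If $f(x_1)=g(x_2)$ almost surely, then $g$ is invariant under rotation by $\alpha$ and hence constant. So $P$ is determined.

However, each point is joined by paths in the support to only countably many others, so $P$ is not essentially connected. This disproves the necessity asserted in [11, Theorem 1]. When all classes are null, the argument there uses a set $B^*$ which need not be a union of classes. By our Theorem 1, no number of auxiliary variables gives this $P$ an ergodic Gibbs sampler.

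**EXAMPLE 2.** Let $P$ be a mixture, with positive weights, of the uniform distributions on $[0,1]^2\cup[1,2]^2$ and on the segment $[0,2]\times\{1\}$. If $P(S)=1$, almost every vertical line over $[0,2]$ meets the segment at a point of $S$. Any two such points are joined by a horizontal step. So $P$ is essentially connected, and all its scans are ergodic by Theorem 3.

A distribution of this kind is presented as non-ergodic in [11, Example 5], where landing on the segment is given probability zero. In fact the conditional law of $x_2$ given $x_1$ has an atom on the segment.

**EXAMPLE 3.** Take the nonatomic distribution $P$ of Theorem 2, and regard $V$ as a subset of $\{0,1\}^{\mathbb N}$. Let $t\mapsto(\varphi(t),\psi(t))$ be an isomorphism, modulo null sets, from Lebesgue measure on $[0,1]$ to $P$. By Lusin's theorem, almost all of $[0,1]$ is covered by compact sets $C_1,C_2,\dots$ on which $\varphi$ and $\psi$ are continuous.

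Choose $\delta_b\in(0,1)$ so that, for $l\le b$, points of $C_l$ at distance less than $\delta_b$ give the same first $b$ digits of both $\varphi$ and $\psi$. Put $\varepsilon_0=1$ and $\varepsilon_b=\min(\varepsilon_{b-1}/3,\ \delta_b^{\,b})$. The map
$$\iota(\omega)=\sum_{b\ge1}\varepsilon_b\omega_b$$
embeds $\{0,1\}^{\mathbb N}$ in $[0,1/2]$. On each $C_l$, the increments of $\iota\varphi$ and $\iota\psi$ are uniformly $o(|t-t'|^q)$ for every $q$. By Whitney's extension theorem [16], applied with all derivatives zero, their restrictions to $C_l$ extend to $C^\infty$ functions.

Let $\tilde P$ be the law of a point chosen by a fair coin from
$$(t,\iota\varphi(t))\quad\text{and}\quad(t,1+\iota\psi(t)),$$
where $t$ is uniform. Then $\tilde P$ is a countable sum of measures with densities with respect to arc length on $C^\infty$ curves.

It is essentially connected. Given a set of full $\tilde P$-measure, retain those $t$ for which both points belong to it. Their images $(\varphi(t),\psi(t))$ have full $P$-measure. A step preserving $\varphi$ or $\psi$ becomes a horizontal step, and the two points above each $t$ are joined by a vertical step.

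Under a systematic scan of $\tilde P$, however, the pair $(\varphi(t),\psi(t))$ performs the random scan of $P$, which is not ergodic. So on smooth curves the auxiliary variables of Theorem 1 can really be needed.
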